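# Estimating an Eigenvector by an Arbitrary Algorithm when the Gap Is Small

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well $k$ exact matrix–vector products can approximate a largest eigenvector of a real $n\times n$ positive definite matrix. The largest eigenvalue $\lambda_1$ has multiplicity $r$, with $1\le k<n-r$. All adaptive randomized algorithms are allowed, and the error is the $\mathcal L_p$ norm of the sine of the angle to the eigenspace, $1\le p<\infty$.

If no gap is assumed and $\lambda_1$ is given, the minimax error is exactly that of a random guess in dimension $n-k$. If $\lambda_1$ is not given, the minimax error lies between the values for dimensions $n-k$ and $n-k+1$, and the Lanczos method meets the upper value.

The obstruction does not need a pathologically small gap. With relative gap $\gamma$, the best mean squared cosine that can be guaranteed is at most $(1+o(1))\,r/(n-k)$ as $k^2\gamma\to0$, uniformly in $n$, $r$ and $k$. When $\lambda_1$ is given, the threshold $\gamma\asymp k^{-2}$ is sharp.

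**Key words.** eigenvectors, randomized error, matrix–vector complexity, Lanczos method, Jacobi ensemble.

## 1 Introduction

Let $A$ be an $n\times n$ symmetric positive definite matrix. We want a unit vector close to the eigenspace $\mathcal Z$ of its largest eigenvalue $\lambda_1$, which has multiplicity $r$.

Del Corso [4] determined the randomized $\mathcal L_p$ error of the power method for this problem. Section 3 of that paper shows that, on worst case matrices, the method never improves on its random starting vector. For $r=1$, the mean squared cosine of the angle with $\mathcal Z$ stays at $1/n$. This contrasts with the distribution-free bounds of Kuczyński and Woźniakowski [8] for the eigenvalue.

Some improvement must be possible, since $n$ products determine $A$. We ask how large it can be for an arbitrary algorithm with $k<n-r$ products, and how small the gap must be for the worst case to appear.

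The answer is that each product removes one dimension. If $\lambda_1$ is known, as it is for null vectors and reversible Markov chains, the best distribution-free error is exactly that of a random guess in $\mathbb R^{n-k}$. This holds for every $p\in[1,\infty)$. The Lanczos method, which does not know $\lambda_1$, achieves the same error with one more product.

Our main result, Theorem 4.3, is a quantitative lower bound. There are absolute constants $c_0,C$ such that, if $k\sqrt\gamma\le c_0$, every algorithm satisfies
$$
\mathbb E\cos^2\alpha\le\frac{r}{n-k}\Big(1+C(k^2\gamma)^{1/4}\Big)
$$
on some matrix with relative gap at least $\gamma$. Here $\alpha$ is the angle between the output and $\mathcal Z$. Conversely, when $\lambda_1$ is known and $k^2\gamma\to\infty$, the ratio $\mathbb E\cos^2\alpha/\mathbb E\sin^2\alpha$ can be made larger than that of the random guess by an unbounded factor.

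The closest earlier work is as follows. Del Corso and Manzini [5] and Leyk and Woźniakowski [9] extended the study of the randomized error to Lanczos and other polynomial methods. Lower bounds for arbitrary algorithms were proved by Simchowitz, El Alaoui and Recht [11] and by Bakshi and Narayanan [1], for dimensions polynomially large in the inverse gap.

Braverman, Hazan, Simchowitz and Woodworth [2] reached budgets linear in $n$ by using Wishart matrices. They show that, with $(1-\delta)n$ products and $n$ large, the Rayleigh quotient has error of order $n^{-2}$ with probability $\Omega(\sqrt\delta)$. Zhang et al. [14, Theorem 4.6] used singular Wishart matrices to bound the overlap itself; see also [13, Lemma 5.2]. For $r=1$ their bound is $\mathbb E\cos^2\alpha\le2(k+1)/(n-k)$, which gives no information once $k\ge n/3$. The value $r/(n-k)$ appears in [14, Lemma 4.4], but only for directions orthogonal to all the queries. We remove the factor $2(k+1)$ and obtain the exact constant over the whole range of $k$.

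We use the conditioning lemma of [2, 14], but replace the Wishart distribution by a Jacobi-type distribution tuned to the budget $k$. The conditional law of $\mathcal Z$ after the last product is then explicit. Its distance from the uniform law is controlled by a determinant whose distribution is the same for all algorithms. Thus we never have to follow the algorithm step by step.

Section 2 fixes the model, and Section 3 constructs the hard matrices. Section 4 contains the upper and lower bounds. Section 5 derives the exact distribution-free error and the threshold for the gap. Section 6 lists what remains open.

## 2 Definition of the Problem

Throughout, $r\ge1$, $k\ge1$, and
$$
m=n-k,\qquad d=n-k-r\ge1 .
$$
For $0\le\gamma<1$, let $\mathcal A_\gamma$ be the class of real symmetric $n\times n$ matrices with eigenvalues
$$
\lambda_1=\dots=\lambda_r>\lambda_{r+1}\ge\dots\ge\lambda_n>0,\qquad \lambda_{r+1}\le(1-\gamma)\lambda_1 .
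$$
The case $\gamma=0$ imposes no gap. We write $B=I-A/\lambda_1$. Its eigenvalues are $\beta_i=1-\lambda_i/\lambda_1$, and its kernel is $\mathcal Z$.

An *algorithm* computes $A\mathbf v_1,\dots,A\mathbf v_k$ and returns a unit vector. Each query, and the output, is a measurable function of the earlier products and of a random seed independent of $A$. The algorithm may depend on $n,r,k,p,\gamma$. It is *informed* if it is also given $\lambda_1$.

Let $\alpha$ be the acute angle between the output and $\mathcal Z$. The minimax randomized error is
$$
e(k,p,\gamma)=\inf_{\text{algorithms}}\ \sup_{A\in\mathcal A_\gamma}\big(\mathbb E\sin^p\alpha\big)^{1/p}.
$$
We write $e^*(k,p,\gamma)$ for the infimum over informed algorithms, so that $e^*\le e$.

For $j>r$, let $\zeta_j$ have the $\mathrm{Beta}(r/2,(j-r)/2)$ law. This is the law of the squared cosine between a uniform unit vector of $\mathbb R^j$ and a fixed $r$-dimensional subspace. The error of such a random guess is
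$$
\sigma_p(j)=\big(\mathbb E(1-\zeta_j)^{p/2}\big)^{1/p}
=\left[\frac{\Gamma((j-r+p)/2)\,\Gamma(j/2)}{\Gamma((j-r)/2)\,\Gamma((j+p)/2)}\right]^{1/p}.
$$
In particular $\sigma_2(j)^2=1-r/j$. For $r=1$, formula (12) of [4] says that the worst case error of the power method is $\sigma_p(n)$.

Let $\mathcal V(x)=\prod_{i<j}|x_i-x_j|$. Let $W_l(N)$ denote the law of $YY^T$, where $Y$ is an $l\times N$ standard Gaussian matrix. We use three known facts. The first two are classical [10, Chapter 3]. The third is due to [2] for $q=n$; for $q<n$ see [14, Lemma 4.1].

**(W1)** If $N\le l$, the nonzero eigenvalues of $W_l(N)$ have density proportional to $\mathcal V(x)\prod x_i^{(l-N-1)/2}e^{-x_i/2}$.

**(W2)** If $W_1\sim W_l(l)$ and $W_2\sim W_l(N)$ are independent and $N\ge l$, the eigenvalues of $W_1W_2^{-1}$ have density proportional to $\mathcal V(x)\prod x_i^{-1/2}(1+x_i)^{-(l+N)/2}$.

**(W3)** Let $B\sim W_n(q)$ be queried at $k<q$ adaptively chosen orthonormal vectors with span $V$. Almost surely the compression of $B$ to $V$ is invertible. Given the queries and answers, its Schur complement in $B$ has law $W_{n-k}(q-k)$ on $V^\perp$.

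## 3 Worst Case Matrices

Fix $0<\gamma<1$ and put $q=n-r=k+d$. Let $B$ have Haar distributed eigenvectors and $r$ zero eigenvalues. Let its other $q$ eigenvalues have density proportional to
$$
\mathcal V(\beta)\prod_i\Big(1-\frac\gamma{\beta_i}\Big)^{2d}(1-\beta_i)^{-1/2}\,\beta_i^{-d-1/2},\qquad \gamma<\beta_i<1. \tag{1}
$$
Then $A=I-B$ belongs to $\mathcal A_\gamma$ and has $\lambda_1=1$. Informally, for small $\gamma$ there are $k$ eigenvalues spread over $(0,1)$, which use up the $k$ products, and $d$ eigenvalues near zero, which hide $\mathcal Z$.

In this section we fix a deterministic algorithm. We may assume that it queries $B$ at exactly $k$ orthonormal vectors, with span $V$. We call the queries and answers the *transcript*.

By (W1), the law of $B$ is absolutely continuous with respect to $W_n(q)$. By (W3), therefore, $F=BV$ has dimension $k$ almost surely. Put
$$
H=F^\perp,\qquad L=H\cap\mathcal Z^\perp .
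$$
The transcript determines $H$. Since $\mathcal Z\subset H$, we have $\dim H=m$ and $\dim L=d$, and $\mathcal Z^\perp=F\oplus L$. Let $\Pi$ be the orthogonal projector of $H$ onto $L$.

On $\mathcal Z^\perp$, let $M$ be the inverse of $B$, and let $X=(I-\gamma M)/(1-\gamma)$. Then $0\prec X\prec I$. For a symmetric matrix $X$ of any size, write
$$
\Phi(X)=(\det X)^{2d}\det(I-X)^{-1/2}\,\mathbf 1\{0\prec X\prec I\}.
$$
For a positive semidefinite operator $\Xi$ on $H$, let $N_L$ be the compression of $I-\Xi$ to $L$. Define
$$
\Delta(L)=\det N_L\ \text{ if }N_L\succ0,\qquad \Delta(L)=0\ \text{ otherwise.} \tag{2}
$$

**Lemma 3.1** *The transcript determines a positive semidefinite $\Xi$ on $H$ with the following two properties.*

*(i) Given the transcript, $L$ has density proportional to $\Delta(L)^{5d/2}$ with respect to the uniform law on the $d$-dimensional subspaces of $H$.*

*(ii) If $X'$ is a $d\times d$ symmetric matrix with density proportional to $\Phi$, then*
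$$
\mathbb E\,\Delta(L)^{-2d}\le\frac{\mathbb E(\det X)^{-2d}}{\mathbb E(\det X')^{-2d}} .
$$

**Proof.** By (1) and (W1), the density of our law with respect to $W_n(q)$ is proportional to
$$
\Phi(X)\,(\det M)^{d+(r+1)/2}\,e^{\operatorname{tr}B/2}. \tag{3}
$$
Fix the transcript, and let $S$ be the Schur complement in (W3). The conditional law of $S$ is proportional to (3) times $W_m(d)$.

The difference $\operatorname{tr}B-\operatorname{tr}S$ is known from the transcript. Hence $e^{\operatorname{tr}B/2}W_m(d)$ is a constant multiple of the measure $\nu$, defined as the image of Lebesgue measure on $m\times d$ matrices under $Y\mapsto YY^T$.

The orthogonal projection from $H$ to $V^\perp$ is a known isomorphism. It makes $S$ congruent to the compression $S_H$ of $B$ to $H$. A congruence only multiplies $\nu$ by a constant, so we may use $\nu$ as the reference measure for $S_H$.

The range of $S_H$ is $L$. Let $S_L$ be the restriction of $S_H$ to $L$. By (W1), $\nu$ is proportional to $(\det S_L)^{(r-1)/2}\,dS_L\,dL$, where $dL$ is uniform and $dS_L$ is Lebesgue measure.

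Now write $M$ in blocks according to $\mathcal Z^\perp=F\oplus L$. For $\mathbf v\in V$, the vector $M(B\mathbf v)$ is the projection of $\mathbf v$ onto $\mathcal Z^\perp$. Its components in $F$ and $L$ are $P_F\mathbf v$ and $\Pi P_H\mathbf v$, where $P_F,P_H$ are orthogonal projectors. Thus $M_{FF}$ is known, and $M_{LF}$ is $\Pi$ times a known map from $F$ to $H$. Block inversion gives
$$
S_L^{-1}=M_{LL}-M_{LF}M_{FF}^{-1}M_{FL},\qquad \det M=\det M_{FF}/\det S_L .
$$
The powers of $\det S_L$ in (3) and in $\nu$ therefore combine to $(\det S_L)^{-(d+1)}$. This is exactly the Jacobian of $S_L\mapsto S_L^{-1}$. It follows that the conditional law of $(L,X_{LL})$ is proportional to
$$
\Phi(X)\,dX_{LL}\,dL,\qquad X=\begin{pmatrix}T&K^T\Pi\\ \Pi K&X_{LL}\end{pmatrix}, \tag{4}
$$
where $0\prec T\prec I$ and $K:F\to H$ are known.

Put $\Xi=K\big(T^{-1}+(I-T)^{-1}\big)K^T$. The Schur complements of $T$ in $X$ and of $I-T$ in $I-X$ add up to $N_L$. Hence $0\prec X\prec I$ holds exactly when $N_L\succ0$ and
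$$
X_{LL}=\Pi KT^{-1}K^T\Pi+N_L^{1/2}X'N_L^{1/2}\quad\text{with }0\prec X'\prec I .
$$
In these variables $dX_{LL}=\Delta^{(d+1)/2}dX'$, and
$$
\det X=\det T\cdot\Delta\cdot\det X',\qquad \det(I-X)=\det(I-T)\cdot\Delta\cdot\det(I-X').
$$
So (4) is proportional to $\Delta^{5d/2}dL\cdot\Phi(X')\,dX'$. This proves (i). It also shows that $X'$ is independent of $L$ and the transcript. Therefore
$$
\mathbb E(\det X)^{-2d}=\mathbb E(\Delta\det T)^{-2d}\;\mathbb E(\det X')^{-2d},
$$
and (ii) follows from $\det T\le1$. □

The factorization of $\det X$ is of the kind familiar from the theory of canonical moments [6]. Its value here is that the right side of (ii) does not involve the algorithm. To estimate that ratio we need a bound of a standard type on the small eigenvalues of a square Wishart matrix.

**Lemma 3.2** *If $x_1,\dots,x_l$ have the law in (W2), then for all $t>0$,*
$$
\mathbb E\sum_i\log(1+t/x_i)\le6\sqrt{lNt}.
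$$

**Proof.** The sum equals $\log\det(W_1+tW_2)-\log\det W_1$, which is concave in $W_2$. By Jensen's inequality, its mean is at most $\int_0^{Nt}\psi(s)\,ds$, where
$$
\psi(s)=\mathbb E\operatorname{tr}R,\qquad R=(W_1+sI)^{-1}.
$$
Write $W_1=YY^T$. Gaussian integration by parts gives
$$
l\ge\mathbb E\operatorname{tr}(Y^TRY)=s\,\mathbb E\big[(\operatorname{tr}R)^2+\operatorname{tr}R^2\big]-\psi(s).
$$
First, this gives $s\psi^2-\psi\le l$. Hence $\psi(s)\le2\sqrt{l/s}$ for $s\ge1/l$.

Second, $(\operatorname{tr}R)^2\ge\operatorname{tr}R^2$ and $\mathbb E\operatorname{tr}R^2=-\psi'$. So $-2s\psi'-\psi\le l$, that is, $-(\sqrt s\,\psi)'\le l/(2\sqrt s)$. Integrating from $s$ to $1/l$ gives $\psi(s)\le3\sqrt{l/s}$ for $s<1/l$.

The bound $\psi(s)\le3\sqrt{l/s}$ thus holds for all $s$, and we integrate it. □

From now on we write
$$
\varepsilon=k\sqrt\gamma+\big(k\sqrt\gamma/d\big)^{1/2}. \tag{5}
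$$

**Lemma 3.3** *There is an absolute constant $C_1$ such that $\mathbb E\,\Delta(L)^{-2d}\le e^{C_1d\varepsilon}$.*

**Proof.** Substitute $u_i=(\beta_i-\gamma)/(1-\beta_i)$ in (1). The eigenvalues of $X$ become $u_i/(u_i+\gamma)$, and $\mathbb E(\det X)^{-2d}=Z(0)/Z(2d)$, where
$$
Z(s)=\int_{0<u_1<\dots<u_q}\mathcal V(u)\prod_i\Big(\frac{u_i}{u_i+\gamma}\Big)^s(u_i+\gamma)^{-d-1/2}(1+u_i)^{-k}\,du .
$$
Set $u_i=\gamma/x_i$ for $i\le d$, and $u_{d+j}=y_j$ for $j\le k$. The factors of $\mathcal V(u)$ that join the two groups multiply to $\prod_jy_j^d\prod_{i,j}\big(1-\gamma/(x_iy_j)\big)$. Collecting terms, we find that $Z(s)$ equals a constant independent of $s$ times $\iint f_s(x)g(y)\Psi_s(x,y)\,dx\,dy$, with
$$
f_s(x)=\mathcal V(x)\prod_{i\le d}x_i^{-1/2}(1+x_i)^{-(s+d+1/2)},\qquad
g(y)=\mathcal V(y)\prod_{j\le k}y_j^{-1/2}(1+y_j)^{-k},
$$
$$
\Psi_s(x,y)=\prod_i\Big(1+\frac\gamma{x_i}\Big)^{-k}\prod_j\Big(1+\frac\gamma{y_j}\Big)^{-(s+d+1/2)}\prod_{i,j}\Big(1-\frac\gamma{x_iy_j}\Big)_+ .
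$$
Let $J(s)$ be the mean of $\Psi_s$ when $x,y$ are independent with densities proportional to $f_s,g$.

Writing the eigenvalues of $X'$ as $1/(1+x_i)$ shows that $\mathbb E(\det X')^{-2d}=\int f_0\big/\int f_{2d}$. Since $\Psi_0\le1$, Lemma 3.1(ii) gives
$$
\mathbb E\,\Delta^{-2d}\le J(0)/J(2d)\le1/J(2d).
$$

For $s=2d$, the vector $x$ has the law in (W2) with $(l,N)=(d,5d+1)$. The vector $y$ has that law with $l=N=k$. By Lemma 3.2,
$$
\Lambda_x(t):=\mathbb E\sum_i\log\Big(1+\frac t{x_i}\Big)\le15d\sqrt t,\qquad
\Lambda_y(t):=\mathbb E\sum_j\log\Big(1+\frac t{y_j}\Big)\le6k\sqrt t .
$$
Put $\eta=kd\sqrt\gamma$, $\tau_1=\eta/d^2$ and $\tau_2=2\eta/k^2$, so that $\tau_1\tau_2=2\gamma$. Restrict the integral defining $J(2d)$ to $x_i>\tau_1$ and $y_j>\tau_2$, and translate the variables back to $(0,\infty)$. Translation does not change $\mathcal V$, so
$$
\frac{f_{2d}(x+\tau_1)}{f_{2d}(x)}\ge e^{-(3d+1/2)d\tau_1}\prod_i\Big(1+\frac{\tau_1}{x_i}\Big)^{-1/2},\qquad
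\frac{g(y+\tau_2)}{g(y)}\ge e^{-k^2\tau_2}\prod_j\Big(1+\frac{\tau_2}{y_j}\Big)^{-1/2}.
$$
The first two products in $\Psi_{2d}$ increase under the translation. For the third, $z=\gamma/\big((x_i+\tau_1)(y_j+\tau_2)\big)$ is at most $1/2$, and hence
$$
-\log(1-z)\le2z\le\log(1+\tau_1/x_i)\,\log(1+\tau_2/y_j).
$$
Jensen's inequality now gives
$$
\begin{aligned}
-\log J(2d)\le{}&k\Lambda_x(\gamma)+(3d+\tfrac12)\Lambda_y(\gamma)+\Lambda_x(\tau_1)\Lambda_y(\tau_2)\\
&+\tfrac12\Lambda_x(\tau_1)+\tfrac12\Lambda_y(\tau_2)+(3d+\tfrac12)d\tau_1+k^2\tau_2 .
\end{aligned}
$$
Every term is at most an absolute constant times $\eta$ or $\sqrt\eta$. Finally, $\eta+\sqrt\eta=d\varepsilon$. □

## 4 Non Asymptotic Behavior

### 4.1 Upper Bounds

Let $\mathbf b$ be a standard Gaussian vector, and let $b_i$ be its coordinates in an orthonormal eigenbasis of $A$. We consider two methods, each using $k$ products.

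- The *Lanczos method* returns the top Ritz vector of $A$ in $\operatorname{span}(\mathbf b,\dots,A^{k-1}\mathbf b)$.
- The *minimal residual method* is informed. It returns the normalization of $\phi(B)\mathbf b$, where $\phi$ minimizes $\|\phi(B)\mathbf b\|$ among polynomials of degree at most $k$ with $\phi(0)=1$.

For every polynomial with $\phi(0)=1$, the angle of $\phi(B)\mathbf b$ with $\mathcal Z$ satisfies
$$
\cos^2\alpha=\frac{b_1^2+\dots+b_r^2}{\|\phi(B)\mathbf b\|^2}. \tag{6}
$$
The next theorem uses only classical tools. Its role is to match the lower bound.

**Theorem 4.1** *For every $A\in\mathcal A_0$, almost surely,*
$$
\cos^2\alpha\ge\frac{b_1^2+\dots+b_r^2}{b_1^2+\dots+b_j^2},
$$
*with $j=n-k$ for the minimal residual method and $j=n-k+1$ for the Lanczos method. Their randomized errors are therefore at most $\sigma_p(n-k)$ and $\sigma_p(n-k+1)$, respectively.*

**Proof.** The polynomial $\prod_{i>m}(1-\beta/\beta_i)$ has degree $k$ and takes values in $[0,1]$ at $\beta_1,\dots,\beta_m$. It vanishes at the other eigenvalues. With (6), this proves the first case.

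For Lanczos, the case $k=1$ is immediate. If the Krylov space has dimension less than $k$, it is invariant and the output lies in $\mathcal Z$.

Otherwise the Ritz values $0\le\theta_1<\dots<\theta_k$ of $B$ are the nodes of the Gauss rule for $\mu=\sum b_i^2\delta_{\beta_i}$. Let $w_1$ be the weight at $\theta_1$. The output is proportional to $\phi(B)\mathbf b$ with $\phi(\beta)=\prod_{j\ge2}(1-\beta/\theta_j)$. Exactness of the rule gives
$$
\|\phi(B)\mathbf b\|^2=w_1\phi(\theta_1)^2\le w_1 .
$$
The Chebyshev–Markov–Stieltjes inequality [12, §3.41] states that $w_1\le\mu([0,\theta_2))$. Cauchy interlacing gives $\theta_2\le\beta_{m+2}$. Hence $w_1\le b_1^2+\dots+b_{m+1}^2$, and (6) applies.

In both cases the ratio in the statement has the law of $\zeta_j$. □

The gain from deflation can be combined with a gain from the gap.

**Theorem 4.2** *Let $A\in\mathcal A_\gamma$ with $\gamma>0$, and put $s=120\,d\,e^{-2k\sqrt\gamma}$. The minimal residual method satisfies*
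$$
\mathbb E\cos^2\alpha\ge\mathbb E\frac{\chi}{\chi+s},
$$
*where $\chi$ is chi-squared with $r$ degrees of freedom.*

**Proof.** Let $l\in\{1,\dots,k\}$ be the least index with $\beta_{m+l}\le(l/k)^2$. Such an index exists because $\beta_n<1$. Put $\bar\beta=(l/k)^2\ge\gamma$ and $l'=\lfloor l/2\rfloor$.

Let $\phi_1$ be the Chebyshev polynomial of degree $l'$ for $[\gamma,\bar\beta]$, normalized by $\phi_1(0)=1$. If the interval is a point, take $(1-\beta/\gamma)^{l'}$. On this interval,
$$
|\phi_1|\le2\exp\Big(-2l'\sqrt{\gamma/\bar\beta}\Big)\le2e^{1-k\sqrt\gamma}.
$$
Define a polynomial $\phi_2$ of degree $l'$ by
$$
\phi_2(\bar\beta\sin^2\vartheta)=\frac{\sin((2l'+1)\vartheta)}{(2l'+1)\sin\vartheta}.
$$
Then $\phi_2(0)=1$, and $|\phi_2(\beta)|\le\min\{1,1/(k\sqrt\beta)\}$ on $(0,\bar\beta]$. By the choice of $l$, we have $|\phi_2(\beta_{m+j})|\le1/j$ for $1\le j<l$.

The polynomial $\phi=\phi_1\phi_2\prod_{i>m+l}(1-\beta/\beta_i)$ has degree at most $k$, does not depend on $\mathbf b$, and satisfies
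$$
\sum_{i>r}\phi(\beta_i)^2\le4e^{2-2k\sqrt\gamma}\Big(d+1+\frac{\pi^2}6\Big)\le s .
$$
Now apply (6), and use Jensen's inequality in the variable $\sum_{i>r}b_i^2\phi(\beta_i)^2$, which is independent of $\chi=\sum_{i\le r}b_i^2$. □

### 4.2 Lower Bounds

**Theorem 4.3** *There are absolute constants $c_0,C>0$ with the following property. Let $1\le k<n-r$ and $0<k\sqrt\gamma\le c_0$, and draw $A\in\mathcal A_\gamma$ as in Section 3. For every algorithm with $k$ products, informed or not, and every nondecreasing 1-Lipschitz function $h$ on $[0,1]$,*
$$
\mathbb E\,h(\cos^2\alpha)\le\mathbb E\,h(\zeta_m)+C\varepsilon\,\frac{rd}{m^2}, \tag{7}
$$
*where $\varepsilon\le2(k^2\gamma)^{1/4}$ is given by (5). In particular, for $2\le p<\infty$,*
$$
e(k,p,\gamma)^p\ge e^*(k,p,\gamma)^p\ge\sigma_p(n-k)^p-\frac p2\,C\varepsilon\,\frac{rd}{m^2}. \tag{8}
$$

The proof needs a lemma on the density found in Lemma 3.1(i). We use Stein's method for the Beta distribution, see [7], and give the details.

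**Lemma 4.4** *Let $\Xi\succeq0$ act on a space $H$ of dimension $m=r+d$. Let the $d$-dimensional subspace $L$ have density proportional to $\Delta^{5d/2}$, with $\Delta$ as in (2). Suppose that*
$$
\omega:=\mathbb E\,\Delta^{-2}-1\le1/40 .
$$
*Let $\Pi$ project onto $L$, and put $P=I-\Pi$. For every unit $\mathbf x\in H$ and every nondecreasing 1-Lipschitz $h$, the variable $t=\|P\mathbf x\|^2$ satisfies*
$$
|\mathbb E\,h(t)-\mathbb E\,h(\zeta_m)|\le40\,\omega\,rd/m^2 .
$$

**Proof.** *Step 1: an identity.* Let the columns of $Q$ be an orthonormal basis of $L$. Put $N=I-\Xi$ and $G=Q(Q^TNQ)^{-1}Q^T$. Since $GN\Pi=\Pi$ and $GP=0$, we can define
$$
\rho:=\mathbf x^T(\Pi-GN)\mathbf x=\mathbf x^TG\,\Xi P\mathbf x .
$$
For an invertible $U$, the map $L\mapsto UL$ has Jacobian $|\det U|^d\det(Q^TU^TUQ)^{-m/2}$ with respect to the uniform law; see [3]. Take $U=\exp(s\,\mathbf x\mathbf x^T)$. At $s=0$, the derivatives of the Jacobian, of $\log\Delta$ and of $t$ are, respectively,
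$$
mt-r,\qquad -2\rho,\qquad -2t(1-t).
$$
The function $\Delta^{5d/2}$ is continuously differentiable, since $5d/2>1$. Differentiating the change of variables formula therefore gives, for every polynomial $f$,
$$
\mathbb E\big[(mt-r)f(t)-2t(1-t)f'(t)\big]=5d\;\mathbb E[\rho f(t)]. \tag{9}
$$
Where $\Delta>0$, the eigenvalues of $N_L$ lie in $[\Delta,1]$ and have product $\Delta$. Hence
$$
\Pi\,\Xi\,\Pi\preceq(1-\Delta)\Pi,\qquad \operatorname{tr}\Pi\,\Xi\le\Delta^{-1}-1,\qquad \Pi\preceq G\preceq\Pi/\Delta . \tag{10}
$$
Each of $1-\Delta$, $\Delta^{-1}-1$ and $(1-\Delta)\Delta^{-2}$ has mean at most $\omega$.

*Step 2: the mean projector.* Suppose first that $\Xi\mathbf x=\xi\mathbf x$, and put $\bar t=\mathbb Et$. Then
$$
\rho=1-t-(1-\xi)\,\mathbf x^TG\mathbf x,\qquad \xi(1-t)\le1-\Delta .
$$
By (10), $\rho\ge1-\Delta^{-1}$, so $\mathbb E\rho\ge-\omega$. We claim that $\mathbb E\rho\le2\omega\bar t$.

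If $\xi\le1/2$, the inequality $N\preceq I-\xi\mathbf x\mathbf x^T$ gives $\mathbf x^TG\mathbf x\ge(1-t)/(1-\xi(1-t))$. Thus $\rho\le2\xi t(1-t)$. By concavity, $\mathbb E\rho\le2\xi\bar t(1-\bar t)\le2\omega\bar t$.

If $\xi>1/2$, then $1-\bar t\le2\omega$, so $\bar t\ge1/2$. Also $\rho\le\xi\,\mathbf x^TG\mathbf x\le\Delta^{-1}-1$. Hence $\mathbb E\rho\le\omega\le2\omega\bar t$, which proves the claim.

Taking $f=1$ in (9), we obtain
$$
-5d\omega\le m\bar t-r\le10\,d\omega\bar t .
$$
The law of $L$ is invariant under sign changes in an eigenbasis of $\Xi$, so $\mathbb EP$ is diagonal in that basis. Since $\omega\le1/40$, we conclude that
$$
\mathbb EP\preceq\frac{4r}{3m}I,\qquad \frac{3d}{4m}I\preceq\mathbb E\Pi\preceq\frac{9d}{8m}I,\qquad \operatorname{tr}\Xi\le\frac{4m}{3d}\,\omega . \tag{11}
$$
The last inequality follows from the lower bound on $\mathbb E\Pi$ and (10).

*Step 3: an arbitrary direction.* We show that $\mathbb E|\rho|\le8\omega r/m$ for every unit $\mathbf x$.

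If $d\ge r$, then $\operatorname{tr}\Xi\le8\omega/3<1/2$. So $\|G\|\le2$ and $|\rho|\le2\|\Xi P\|_F\sqrt t$. The Cauchy–Schwarz inequality and (11) give
$$
\mathbb E|\rho|\le2\cdot\frac{4r}{3m}\operatorname{tr}\Xi\le\frac{8\omega r}m .
$$
If $d<r$, we use (10) to get
$$
\rho^2\le(\mathbf x^TG\,\Xi\,G\mathbf x)\,\|\Xi\|\le(1-t)(1-\Delta)\Delta^{-2}\operatorname{tr}\Xi .
$$
The same two tools give
$$
\mathbb E|\rho|\le\Big(\frac{9d}{8m}\cdot\omega\cdot\frac{4m}{3d}\,\omega\Big)^{1/2}\le2\omega\le\frac{4\omega r}m .
$$

*Step 4: comparison with the Beta law.* Bernstein approximation preserves monotonicity and the Lipschitz constant, so we may assume that $h$ is a polynomial. Let $\pi$ be the density of $\zeta_m$. The operator on the left of (9) can be written as
$$
f\mapsto-\big(2t(1-t)\pi f\big)'/\pi .
$$
It raises the degree of a polynomial by exactly one, and its values have mean zero under $\pi$. So some polynomial $f$ is mapped to $h-\mathbb Eh(\zeta_m)$. Integrating, we find
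$$
2t(1-t)\pi(t)f(t)=\int_0^t\!\!\int_t^1\big(h(s')-h(s)\big)\pi(s')\pi(s)\,ds'\,ds .
$$
For $h(t)=t$ the solution is $f=1/m$. Comparison with this case shows that $0\le f\le1/m$ in general. By (9) and Step 3,
$$
|\mathbb Eh(t)-\mathbb Eh(\zeta_m)|\le\frac{5d}m\,\mathbb E|\rho|\le40\,\omega\,\frac{rd}{m^2}. \qquad □
$$

**Proof of Theorem 4.3.** Since $\lambda_1=1$ always, being informed is no help. By conditioning on the seed, we may assume that the algorithm is deterministic. Since $\mathcal Z\subset H$, projecting the output onto $H$ and normalizing cannot decrease $\cos^2\alpha$. We may therefore assume that the output is a unit vector $\mathbf x\in H$, so that $\cos^2\alpha=\|P\mathbf x\|^2$.

Let $\omega$ be the conditional mean of $\Delta^{-2}-1$ given the transcript. By Jensen's inequality and Lemma 3.3,
$$
\mathbb E(1+\omega)^d\le e^{C_1d\varepsilon}.
$$
Put $\theta=\log(41/40)$, and choose $c_0<1$ so small that $C_1\varepsilon\le\theta/2$. Then $\mathbb E\omega\le e^{C_1\varepsilon}-1\le2C_1\varepsilon$. Markov's inequality for $(1+\omega)^d-1$ gives
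$$
\mathbb P\Big(\omega>\frac1{40}\Big)\le\frac{e^{C_1d\varepsilon}-1}{e^{d\theta}-1}\le\frac{C_1d\varepsilon}{2\sinh(d\theta/2)}\le\frac{C_2\varepsilon}d
$$
for an absolute constant $C_2$.

When $\omega\le1/40$, we apply Lemma 4.4 to the conditional law in Lemma 3.1(i). Otherwise we use $h(1)-\mathbb Eh(\zeta_m)\le\mathbb E(1-\zeta_m)=d/m$. Altogether,
$$
\mathbb Eh(\cos^2\alpha)-\mathbb Eh(\zeta_m)\le80\,C_1\varepsilon\,\frac{rd}{m^2}+\frac{C_2\varepsilon}m .
$$
Since $m=r+d\le2rd$, this proves (7).

For (8), take $h(t)=-\frac2p(1-t)^{p/2}$, and note that a supremum over $\mathcal A_\gamma$ is at least an average. □

### 4.3 Discussion

The error term in (7) is small relative to both $r/m$ and $d/m$. The theorem is therefore informative when the output is almost orthogonal to $\mathcal Z$, and also when only a few dimensions remain.

For example, let $r=1$ and $\gamma=o(n^{-2})$. With $k=\lfloor n/2\rfloor$ products, the best mean squared cosine that can be guaranteed is $(2+o(1))/n$. This is only twice the value for the starting vector. With $k=n-10$ it is still at most $1/10+o(1)$, while the Lanczos method guarantees $1/11$.

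The hard distribution depends on $k$, but not on the algorithm or on $p$. In (7) the same distribution serves for every $h$.

## 5 Asymptotic Behavior

Letting the gap tend to zero gives the counterpart, for all algorithms, of the worst case analysis in [4].

**Theorem 5.1** *For $1\le k<n-r$ and $1\le p<\infty$,*
$$
e^*(k,p,0)=\lim_{\gamma\to0}e^*(k,p,\gamma)=\sigma_p(n-k),
$$
$$
\sigma_p(n-k)\le e(k,p,0)\le\sigma_p(n-k+1).
$$
*In particular, the worst case error over $\mathcal A_0$ of the Lanczos method with $k+1$ products is no larger than that of any algorithm with $k$ products.*

**Proof.** The upper bounds follow from Theorem 4.1. The function $-(1-t)^{p/2}$ is a uniform limit of nondecreasing Lipschitz functions on $[0,1]$. Apply (7) to each of these functions and let $\gamma\to0$. This gives $\liminf e^*(k,p,\gamma)\ge\sigma_p(n-k)$. Since $\mathcal A_\gamma\subset\mathcal A_0$ and $e^*\le e$, the displayed statements follow.

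For the last assertion, apply the Lanczos bound of Theorem 4.1 with $k+1$ products. Its proof also covers the endpoint $k+1=n-r$. □

We now locate the gap at which the distribution-free value stops being correct. A convenient measure is the ratio of the mean squared cosine to the mean squared sine at the optimum,
$$
\mathcal R=\frac{1-e^*(k,2,\gamma)^2}{e^*(k,2,\gamma)^2}.
$$
For a random guess in dimension $n-k$, this ratio is $r/d$.

**Theorem 5.2** *Let $1\le k<n-r$ and $0<\gamma<1$. For informed algorithms, and for absolute constants $c,C'>0$,*
$$
\frac rd\le\mathcal R\le\frac rd\Big(1+C'(k^2\gamma)^{1/4}\Big)\qquad\text{if }k\sqrt\gamma\le c,
$$
$$
\mathcal R\ge\frac{e^{k\sqrt\gamma}}{1440}\cdot\frac rd\qquad\text{in all cases.}
$$
*Thus, uniformly in $n$, $r$ and $k$, the quantity $\mathcal Rd/r$ tends to $1$ as $k^2\gamma\to0$ and to infinity as $k^2\gamma\to\infty$.*

**Proof.** Write $e^*$ for $e^*(k,2,\gamma)$. By Theorem 4.1 and (8),
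$$
\frac rm\le1-(e^*)^2\le\frac rm(1+C\varepsilon),\qquad \frac dm(1-C\varepsilon)\le(e^*)^2\le\frac dm .
$$
This gives the first claim when $c$ is small enough.

For the second, let $s$ and $\chi$ be as in Theorem 4.2, and put $s'=120\,d\,e^{-k\sqrt\gamma}\ge s$. By that theorem and the Cauchy–Schwarz inequality,
$$
1-(e^*)^2\ge\frac{(\mathbb E\chi)^2}{\mathbb E\,\chi(\chi+s)}\ge\frac r{r+2+s'} .
$$
Also $(e^*)^2\le\mathbb E\,s/(s+\chi)$. For $r\ge3$ this is at most $s/(r-2)$. For $r\le2$, bounding the Gaussian density by $1/\sqrt{2\pi}$ shows that it is at most $\sqrt{\pi s/2}\le s'$. In all cases, $(e^*)^2\le\min\{1,3s'/r\}$.

If $s'\ge r$, these bounds give $\mathcal R\ge r/(4s')$. If $s'<r$, they give $\mathcal R\ge r/(12s')$. Finally, $12s'=1440\,d\,e^{-k\sqrt\gamma}$. □

## 6 Conclusions

On worst case matrices, the power method has the error of a random guess in dimension $n$. We have shown that, with $k<n-r$ products, this can be improved to the error of a random guess in dimension $n-k$, and no further. The value is exact when $\lambda_1$ is known, and exact up to one product when it is not. For $p\ge2$, the lower bound holds with an explicit error term for gaps up to a constant times $k^{-2}$. When $\lambda_1$ is known, this scale cannot be enlarged.

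Three questions remain open. We have not located $e(k,p,0)$ within the interval given in Theorem 5.1. We have proved that the threshold $k^{-2}$ is sharp only for informed algorithms, although the lower bound holds for all algorithms. Finally, we have not determined the limit of $\mathcal Rd/r$ when $k^2\gamma$ tends to a positive constant.
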